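# Sample Complexity Bounds for Simulating Multi-wise Comparisons by Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m$-wise winner comparison reports the best of at most $m$ items. How much it saves over a pairwise comparison has mostly been studied one ranking problem at a time. We bound the saving for all problems at once, assuming noiseless answers and counting comparisons rather than running time. Take any adaptive algorithm that makes $Q$ winner comparisons on $n$ items in $T$ rounds, and let $\kappa=\log\min\{m,2T\}$. Its whole run can be reproduced deterministically with $O(n+Q\log n)$ pairwise comparisons, which is optimal for $m=n$ and $T=Q<n$. It can also be reproduced with $O(n+Q\kappa)$ expected pairwise comparisons on a uniformly random ranking. On every ranking, a randomized simulator that never errs needs $O(n(\log\log n)^6+Q\kappa)$ in expectation. Thus, beyond a near-linear term, no problem gains more than a logarithmic factor, and that gain requires adaptivity. Full ranking attains the factor $\kappa$ when $T\ge\log^2 n$ and $n$ is large. For zero-error algorithms with unlimited rounds, every label-invariant problem attains the factor $\log m$, up to an additive $O(n)$.

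## 1 Introduction

### 1.1 Background and motivation

A customer who picks one of $m$ products resolves $m-1$ pairs in a single answer. Ren, Liu, and Shroff [17] asked how far such answers can lower the sample complexity of active ranking. For noiseless winner feedback they found two different behaviors. Top-$k$ selection takes $\Theta(n/m+k)$ comparisons, a gain of up to $m$. Full ranking takes $\Theta(n\log n/\log m)$, a gain of only $\log m$.

Which behavior is typical? Could some other problem cost $n\log n$ pairwise comparisons and still gain a factor of $m$? We show that none can. The large gain for selection comes from the cost of looking at each item once. After a near-linear cost is paid, a winner comparison is worth $O(\log m)$ pairwise comparisons, however the sets are chosen.

This does not follow merely from each answer having $\log m$ bits. Suppose that a query could ask for the item of a prescribed rank. Its answer would be just as short, yet $\sqrt n$ queries would find $\sqrt n$ evenly spaced quantiles, which takes $\Omega(n\log n)$ pairwise comparisons.

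### 1.2 Problem formulation

The items are $[n]=\{1,\dots,n\}$ with $n\ge16$. The unknown ranking is a bijection $\sigma:[n]\to[n]$, and $x\succ y$ means $\sigma(x)>\sigma(y)$. A *winner comparison* of a set $S$ returns its best item. Logarithms are natural, and all hidden constants are absolute.

For $2\le m\le n$, an *$(m,Q,T)$-algorithm* compares at most $Q$ sets, each of size at most $m$, in at most $T$ rounds. The sets of a round may depend on all answers from earlier rounds, so $T=Q$ is full adaptivity. The *transcript* lists the sets and their winners. We write
$$\kappa:=\log\min\{m,2T\}.$$

A *simulator* knows the algorithm, makes only pairwise comparisons, and must always output the exact transcript. We count its comparisons and allow it exponential time. A randomized algorithm is simulated by first fixing its coins, so we take the simulated algorithm to be deterministic.

### 1.3 Main results

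Table 1 lists the results. The proofs are in the supplementary material.

**Table 1:** Main results. The first three rows bound the pairwise cost of simulating any $(m,Q,T)$-algorithm. $D_m$ is the zero-error expected sample complexity with $m$-wise winner comparisons.

| Problem | Setting | Bound |
|---|---|---|
| Simulation (Theorem 3) | every ranking, deterministic | $O(n+Q\log n)$ |
| Simulation (Theorem 5) | uniformly random ranking, in expectation | $O(n+Q\kappa)$ |
| Simulation (Theorem 8) | every ranking, randomized, in expectation | $O(n(\log\log n)^6+Q\kappa)$ |
| Full ranking (Theorem 9) | $T\ge C\log n$ rounds, error at most $1/3$ | $\Theta\big(\frac{n\log n}{\log\min\{m,\,T/\log n\}}\big)$ |
| Any label-invariant problem (Theorem 10) | zero error, unlimited rounds | $n+D_m=\Theta(n+D_2/\log m)$ |

Theorem 8 transfers lower bounds. Suppose that a problem needs $D$ expected pairwise comparisons at some error level, where $D$ exceeds a sufficiently large multiple of $n(\log\log n)^6$. Then every $(m,Q,T)$-algorithm with that error has $Q=\Omega(D/\kappa)$. The problem may involve arbitrary side information, such as a graph or a family of categories on the items.

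We do not prove the bound $O(n+Q\kappa)$ for every ranking and all parameters. Theorems 3 and 8 give it when $\kappa=\Omega(\log n)$, when $Q\le n/\log n$, and when $Q\kappa\ge n(\log\log n)^6$. Elsewhere we are within a factor $(\log\log n)^6$ of it.

## 2 Related works

Bounds for selection and full ranking from winner feedback appear in [16, 17]. Comparators that return a complete order were studied by Beigel and Gill [2], and with few rounds by Gelles, Lotker, and Mallmann-Trenn [9].

Simulating one round of winner comparisons is the *set maxima* problem of Graham, Yao, and Yao [11]. Goddard, Kenyon, King, and Schulman [10] solve it with $O(n\log(2+Q/n))$ expected comparisons. A recent preprint [20] gives a deterministic $O(n\log\log n)$ bound for $Q=n$. It bounds the number of possible traces of median cuts and identifies the true trace with reusable sorted lists. That plan is the closest to ours.

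Both [10] and [20] receive all the sets in advance. For adaptive algorithms, the general bounds we know of are $Q(m-1)$ by scanning, $O(n\log n)$ by sorting, and $O(nT+Q)$ by applying [10] to each round. When $m=n$ and $T=Q=\sqrt n$, none is better than sorting, whereas Theorem 3 gives $O(n)$.

Fredman [7] showed that a ranking from a known family of size $N$ can be found with $\log_2N+2n$ comparisons. Our difficulty is that a transcript specifies only a partial order, and learning the rest may cost $n\log n$. Yao [19] and Cardinal et al. [4] showed how to produce a copy of a given partial order near its information bound. Theorem 10 extends Yao's bound to winner comparisons.

We borrow several ideas. The counting argument in Lemma 1 is Fredman's, reported in [11]. Lemma 2 combines weighted insertion [7] with iterative reweighting [6]. Theorem 5 uses a discrete form of Stanley's transfer map [18], whose relevance to sorting is known from Kahn and Kim [12]. Lemma 6 stops growing clusters at a size limit, as Fredman and Tarjan [8] do. Lemma 7 uses multiplicative updates [14] and rounding by shared random thresholds [1, 13].

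For parametric noise, the value of larger comparisons is studied in [5, 15].

## 3 Two basic tools

### 3.1 Counting transcripts

**Lemma 1.** *An $(m,Q,T)$-algorithm has $N\le\min\{m^Q,\binom{Q+nT}{Q}\}$ transcripts. In particular, $\log N=O(n+Q\kappa)$.*

### 3.2 Probing an item

A simulator cannot afford to examine an item whenever it appears in a set. Instead, it anticipates the ranks from which the item will have to be separated.

A *guess* $g$ gives each item $x$ two *marks* $\ell(x),u(x)\in\{0,\dots,n+1\}$. Fix a finite family of guesses with positive weights $\pi(g)$ that sum to at most 1.

We keep a sorted list of *pivots*. Initially it holds only two sentinels $\bot$ and $\top$, of ranks $0$ and $n+1$. Two consecutive pivots form a *gap*. Each other item has a *bracket* of pivots $\mathrm{lo}(x)\prec x\prec\mathrm{hi}(x)$, initially $(\bot,\top)$. For a pivot we set $\mathrm{lo}(x)=\mathrm{hi}(x)=x$.

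The ranks of the pivots are unknown, so we guess them too. A *state* $(g,\rho,\beta)$ consists of a guess, a strictly increasing assignment $\rho$ of integer ranks to the pivots that is correct on the sentinels, and a counter. Its weight is
$$\pi(g)\,e^{\beta}\prod_{\text{gaps }(z,z')}(\rho(z')-\rho(z))^{-2}.$$
Initially each guess has one state, with $\beta=0$. An item $x$ is *open* in a state if one of its marks lies strictly between $\rho(\mathrm{lo}(x))$ and $\rho(\mathrm{hi}(x))$. It is *open for $g$* if this holds with $\rho=\sigma$.

**Algorithm 1** Probe$(x)$

1. If $x$ is a pivot, return. Otherwise let $W$ be the total weight of all states.
2. Give each pivot $z$ a mass: the weight of the states in which a mark of $x$ equals $\rho(z)$. Give each gap $(z,z')$ the weight of the states in which a mark of $x$ lies strictly between $\rho(z)$ and $\rho(z')$.
3. Set $Y=\{\bot,\top\}$. For $i=1,\dots,40$, scan the pivots and gaps upward and select the first at which the cumulative mass reaches $iW/20$, if any. Add selected pivots and both ends of selected gaps to $Y$.
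4. Locate $x$ in $Y$ by binary search, and intersect the resulting interval with its bracket.
5. If the bracket is now a gap, make $x$ a pivot. Replace each state by all extensions of its $\rho$ to $x$, keeping $g$ and $\beta$.
6. Otherwise, add 1 to $\beta$ in every state in which $x$ is open.

**Lemma 2.** *A probe uses at most 7 pairwise comparisons. In any adaptively chosen sequence of $t$ probes, and for every guess $g$, at most*
$$t/10+\log(1/\pi(g))+5n$$
*probes are applied to items that are open for $g$ at that time.*

## 4 Simulation for comparisons of unrestricted size

**Lower bound.** With $m=n$, repeatedly removing the winner finds the best $Q<n$ items in order. Pairwise comparisons need at least $\max\{n-1,\log_2Q!\}$ for this task. Since $Q\log(n/Q)\le n$, that is $\Omega(n+Q\log n)$.

**Upper bound.** The *leader* of a set is an item with the highest $\mathrm{hi}(x)$. Ties are broken in favor of a pivot, and then by index. To answer a comparison of $S$, we keep probing its current leader until the leader is a pivot.

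**Theorem 3.** *Every $(m,Q,T)$-algorithm has a deterministic simulator that uses $O(n+Q\log n)$ pairwise comparisons on every ranking.*

## 5 Simulation for $m$-wise comparisons

The factor $\log n$ above pays for guessing the rank of every winner. To lower it, we use coarser guesses.

The *graph* $G$ of a transcript has an arc $x\to w$ whenever $x\ne w$ belongs to a set won by $w$. A ranking produces the transcript exactly when it is *consistent* with $G$, meaning that it increases along all arcs.

A *layout* for such a ranking is a partition of the items into *cells*, with a map $\ell:[n]\to\{0,\dots,n\}$ that is constant on each cell and satisfies
$$\ell(x)\le\sigma(x)\ \text{ for all }x,\qquad \sigma(x)\le\ell(y)\ \text{ for all arcs }x\to y\text{ between cells.}$$
The *guess of the layout* has marks $\ell(x)$ and
$$u(x):=\min\{\ell(y):x\to y\text{ is an arc between cells}\},\qquad\min\emptyset:=n+1.$$

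**Algorithm 2** Knockout$(S)$

1. If $|S|=1$, return its item. Otherwise let $x$ be the leader of $S$, and let $y$ be the other item of least index.
2. If $\mathrm{hi}(y)\preceq\mathrm{lo}(x)$, delete $y$ from $S$.
3. Otherwise, *request* the order of $x$ and $y$, and delete the loser.
4. Go to step 1.

The way requests are answered will depend on the setting.

**Lemma 4.** *Knockout returns the winner. Fix any layout for the true transcript and ranking. Whenever a request joins different cells, one of its two items is open for the guess of that layout.*

### 5.1 Random rankings

For a random ranking, layouts with singleton cells have short descriptions on average. We answer each request by a direct comparison and then probe both items.

**Theorem 5.** *Every $(m,Q,T)$-algorithm has a deterministic simulator that uses $O(n+Q\kappa)$ pairwise comparisons in expectation over a uniformly random ranking.*

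### 5.2 Arbitrary rankings

An arbitrary ranking may contain many small groups of nearly adjacent items. Separating their members by marks would require describing where every group lies. We therefore leave small groups intact.

**Lemma 6.** *Let $G$ be an acyclic graph on $[n]$, and let $L\ge\log n$ be an integer. There is a family of at most $e^{7n}$ pairs (partition, $\ell$) that contains, for every consistent ranking, a layout with cells of size at most $L$.*

It remains to answer requests inside cells. The simulator does not know the cells, which depend on future comparisons, and it cannot tell which requests stay inside them. The next lemma handles all partitions simultaneously.

**Lemma 7.** *For every sufficiently large integer $L$, there is a randomized procedure that answers pairwise requests online and without error. It declares some requests* charged, *by a rule that depends only on the requests so far. For each fixed sequence with $t$ charged requests:*

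*(a) it uses $O(t+n\log^4L)$ pairwise comparisons in expectation;*

*(b) for every partition into parts of size at most $L$, at most $t/10+O(n\log^6L)$ charged requests lie inside parts.*

We pass Knockout's requests to this procedure, and probe both items after each charged request.

**Theorem 8.** *Every $(m,Q,T)$-algorithm has a randomized simulator that never errs and, on every ranking, uses $O(n(\log\log n)^6+Q\kappa)$ pairwise comparisons in expectation.*

## 6 Attaining the logarithmic gain

### 6.1 Full ranking in $T$ rounds

**Theorem 9.** *There is a constant $C\ge2$ such that, for $T\ge C\log n$, the least $Q$ for which a randomized $(m,Q,T)$-algorithm finds every ranking with probability at least $2/3$ is*
$$\Theta\left(\frac{n\log n}{\log\min\{m,\,T/\log n\}}\right).$$

For large $n$ and $T\ge\log^2n$, this is $\Theta(n\log n/\kappa)$. Pairwise sorting needs $\Omega(n\log n)$ comparisons even on average with error $1/3$. Hence the factor $\kappa$ in Theorems 5 and 8 cannot be improved in this range. The theorem also shows that the $\log m$ gain of [16, 17] requires $m^{\Omega(1)}$ rounds.

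### 6.2 Label-invariant problems

A problem is *label-invariant* if renaming the items turns correct answers into correct answers. Examples include top-$k$ selection, sorted top-$k$, splitting into tiers, and approximate ranking. Let $D_m$ be the optimal worst-case expected number of $m$-wise winner comparisons among algorithms that never err, with no limit on rounds.

**Theorem 10.** *Every label-invariant problem satisfies $n+D_m=\Theta(n+D_2/\log m)$.*

## 7 Conclusion

Beyond a near-linear term, a noiseless winner comparison is worth $O(\log\min\{m,2T\})$ pairwise comparisons for every ranking problem. Three questions remain: whether the factor $(\log\log n)^6$ in Theorem 8 can be removed, whether that theorem can be made deterministic, and which algorithms admit time-efficient simulators.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Each comparison has at most $m$ answers, so $N\le m^Q$.

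For the second bound, fix the sets of one round. Let rankings $\sigma$ and $\sigma'$ give winners $w_i$ and $w_i'$, and suppose that every item wins equally often under both. Then $\sum_i\sigma(w_i)=\sum_i\sigma(w_i')$. Since $\sigma(w_i)\ge\sigma(w_i')$ for each $i$, all winners agree.

By induction on the rounds, the transcript is therefore determined by the $n\times T$ table of win counts. Its entries sum to at most $Q$, so $N\le\binom{Q+nT}{Q}$. Finally,
$$\log\binom{Q+nT}{Q}\le Q\log\big(e(1+nT/Q)\big)\le Q\log(eT)+n.\tag{1}$$
This completes the proof. □

### A.2 Proof of Lemma 2

The set $Y$ has at most 80 members besides the sentinels, so 7 comparisons suffice.

**Total weight.** It starts at most 1. In step 5, a state whose gap has length $a$ is replaced by states whose combined weight, relative to its own, is
$$\sum_{i=1}^{a-1}\frac{a^2}{i^2(a-i)^2}=\sum_{i=1}^{a-1}\Big(\frac1i+\frac1{a-i}\Big)^2\le4\sum_{i\ge1}\frac1{i^2}<7.$$
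Step 5 occurs at most $n$ times.

In step 6, the two members of $Y$ surrounding $x$ do not form a gap. Hence no selected pivot or gap lies between them. The masses sum to at most $2W$, so the mass strictly between these two members is less than $W/20$. Every state in which $x$ remains open contributes its weight to that mass. The total weight thus grows by a factor of at most $1+(e-1)/20\le e^{1/10}$.

After $t$ probes, the total weight is at most $7^ne^{t/10}$.

**Weight of one state.** For each $g$, the state with $\rho=\sigma$ is always present. Its gap lengths satisfy $a^2\le4^{a-1}$ and $\sum(a-1)\le n$. Its weight is therefore at least $\pi(g)e^\beta4^{-n}$, which gives
$$\beta\le t/10+\log(1/\pi(g))+n\log28.$$
A probe of an item open for $g$ either increases this counter or leaves the item no longer open. Brackets only shrink, so the latter happens at most once per item. Since $1+\log28<5$, the lemma follows. □

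### A.3 Proof of Theorem 3

Make one guess for each transcript and each assignment of ranks to its winners. Set $\ell(x)=0$. Let $u(x)$ be the least assigned rank of a winner of a set containing $x$, or $n+1$ if no set contains $x$. There are at most $n^{2Q}$ guesses, and we weight them uniformly. Let $g$ correspond to the true transcript and true ranks.

Consider a set $S$ with winner $w$ and leader $x$. If $x$ is a pivot, then every $y\in S$ satisfies $y\preceq\mathrm{hi}(y)\preceq x$, so $x=w$.

Otherwise, we have $w\preceq\mathrm{hi}(w)\preceq\mathrm{hi}(x)$. Equality throughout would make $w$ a pivot that wins the tie with $x$. Hence
$$\sigma(\mathrm{lo}(x))<\sigma(x)\le u(x)\le\sigma(w)<\sigma(\mathrm{hi}(x)),$$
and $x$ is open for $g$.

Every probe is thus applied to an open item. By Lemma 2, the number of probes at any time satisfies $t\le t/10+2Q\log n+5n$. This proves both termination and the bound. □

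### A.4 Proof of Lemma 4

Knockout only deletes items that are worse than another member of $S$, so it keeps the winner $w$.

The guess of a layout satisfies $\ell(z)\le\sigma(z)\le u(z)$ for all $z$. Consequently, an item $z$ that is not open satisfies
$$\ell(z)\le\sigma(\mathrm{lo}(z)),\qquad\sigma(\mathrm{hi}(z))\le u(z).$$

Suppose that the leader $x$ and the item $y$ lie in different cells and neither is open. If $x$ were outside the cell of $w$, the arc $x\to w$ would give
$$\sigma(\mathrm{hi}(x))\le u(x)\le\ell(w)\le\sigma(w)\le\sigma(\mathrm{hi}(w)).$$
As $x$ is the leader, these would all be equalities. Then $w$ would be a pivot that wins the tie, a contradiction.

So $x$ is in the cell of $w$, and $y$ is not. It follows that
$$\sigma(\mathrm{hi}(y))\le u(y)\le\ell(w)=\ell(x)\le\sigma(\mathrm{lo}(x)).$$
Step 2 therefore deletes $y$ without a request. □

### A.5 Proof of Theorem 5

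**Distances along arcs.** For an acyclic graph $G$ and a consistent ranking $\sigma$, define
$$d(y)=\sigma(y)-\max\{\sigma(x):x\to y\},\qquad s(y)=\lfloor\log_2(n/d(y))\rfloor,\qquad\Delta(\sigma)=\sum_ys(y),$$
with $\max\emptyset=0$. Given $G$, the vector $d$ determines $\sigma$ in topological order. Since $1\le d(y)\le n2^{-s(y)}$, at most $n^n2^{-\Delta}$ rankings have a given vector $s$. Using $n^n\le e^nn!$, we obtain
$$\sum_{\sigma\text{ consistent with }G}2^{\Delta(\sigma)/2}\le n^n\Big(\sum_{j\ge0}2^{-j/2}\Big)^n\le10^n\,n!.\tag{2}$$
Summing over the $N$ transcripts gives $\mathbb E[2^{\Delta/2}]\le10^nN$. By Jensen's inequality, $\mathbb E[\Delta]=O(n+\log N)$.

**Guesses.** The interval $(\sigma(y)-d(y),\sigma(y)]$ is longer than $n2^{-s(y)-1}$. It therefore contains a point $j(y)\,n2^{-s(y)-1}$ with $j(y)\in[2^{s(y)+1}]$. Let $\ell(y)$ be the ceiling of that point. With singleton cells, this is a layout.

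Make a guess in this way for every transcript and every choice of integers $0\le s(y)\le\log_2n$ and $j(y)\in[2^{s(y)+1}]$. Give it weight $N^{-1}\prod_y4^{-s(y)-1}$. These weights sum to at most 1. The guess $g$ of the layout above has
$$\log(1/\pi(g))=\log N+(\Delta+n)\log4.$$

**Sample complexity.** Suppose that there are $t$ requests, and hence $2t$ probes. Every request joins different cells. Probing one item does not change the other's bracket, so by Lemma 4 each request leads to a probe of an open item. Lemma 2 gives $t\le t/5+\log(1/\pi(g))+5n$. Each request costs at most 15 comparisons. Taking expectations and applying Lemma 1 completes the proof. □

### A.6 Proof of Lemma 6

**Construction.** Visit the items from best to worst, maintaining disjoint *live groups*. On visiting $x$, unite $\{x\}$ with all live groups that contain an out-neighbor of $x$.

- If the union has fewer than $L$ items, it replaces those groups as a live group.
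- Otherwise, the union becomes a *block* with *root* $x$, and we set $\ell=\sigma(x)$ on it. The united groups cease to be live. Each of them becomes a cell, and so does $\{x\}$.

At the end, each remaining live group becomes both a block and a cell, with $\ell=0$.

All cells have fewer than $L$ items, and $\ell\le\sigma$. Consider an arc $x\to y$ between cells, so that $y$ was visited first. If the group of $y$ was live when $x$ was visited, the two items were united. They can then lie in different cells only if $x$ is the root, in which case $\sigma(x)=\ell(y)$. If that group was no longer live, its root was visited before $x$, so $\sigma(x)<\ell(y)$. We have thus built a layout.

**Counting.** Call a partition *regular* if each part induces a weakly connected subgraph, and some function $f$ is constant on the parts and strictly increasing along arcs between parts.

Both the cell partition and the block partition are regular. Connectivity follows from the construction. For $f$, take the least rank in the part. An arc between parts has $f(x)\le\sigma(x)\le\ell(y)\le f(y)$, and distinct parts have distinct values of $f$.

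There are at most $16^n$ regular partitions. To see this, choose for each one a forest of arcs consisting of a spanning tree of each part. Record its in-degree and out-degree vectors, each of which has at most $\binom{2n}{n}\le4^n$ possibilities. Suppose that partitions $\Pi$ and $\Pi'$ have forests $F$ and $F'$ with the same vectors, and let $f$ belong to $\Pi$. Then
$$0=\sum_{(x\to y)\in F}(f(y)-f(x))=\sum_{(x\to y)\in F'}(f(y)-f(x)).$$
All terms on the right are nonnegative, so every arc of $F'$ lies inside a part of $\Pi$. Hence $\Pi'$ refines $\Pi$, and by symmetry they are equal.

Given the blocks, $\ell$ is determined by its values on the at most $n/L$ blocks of size at least $L$. The construction therefore has at most $256^nn^{n/L}\le e^{7n}$ outcomes. □

### A.7 Proof of Lemma 7

Set
$$K=16L^2,\quad\gamma=\frac1{\log_2K},\quad\xi=(8L)^{-1/\gamma},\quad M=\lceil K/\xi\rceil,\quad r=2\log\frac M\xi,\quad\eta=r^{-2}.$$
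Then $r=\Theta(\log^2L)$. For sufficiently large $L$, we have $4/K\le\eta\le1$.

**The procedure.** Each item $x$ holds a vector $a_x\in[0,1]^n$, initially the unit vector at $x$. The *overlap* of $x$ and $y$ is $\sum_c\min\{a_x(c),a_y(c)\}$. A coordinate $c$ is *full* when $M$ items have a positive entry there.

Draw independent exponential variables $\tau_c$ of rate $r$. For each $c$, keep the list $\{x:a_x(c)\ge\tau_c\}$ sorted by binary insertion. Handle a request $(x,y)$ by the first applicable rule.

1. If this unordered pair was requested before, repeat the answer.
2. If the overlap is at least $1/2$, read the answer from a list containing both items. If there is no such list, compare them directly.
3. Otherwise, declare the request charged and compare directly. If each item was in fewer than $K$ earlier charged requests, perform an *update*.

An update treats each coordinate $c$ as follows. Let $a\le b$ be the two entries $a_x(c)$ and $a_y(c)$. If $c$ is not full and $b\ge K^2\xi$, raise the smaller entry (that of $x$ in a tie) to
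$$a'=\max\{(1+\eta)a,\ b/K^2\}.$$
The vectors and charges do not depend on the variables $\tau_c$.

**Invariants.** Positive entries are at least $\xi$. They are at most 1, because $a<1/2$ in an update. Each coordinate has at most $M$ positive entries.

Each update increases the sum of all entries by at most $\eta$. Indeed, by induction $\|a_x\|_1,\|a_y\|_1\le1+(K-1)\eta\le K$ before the update. The increase is then at most
$$\eta/2+(\|a_x\|_1+\|a_y\|_1)/K^2\le\eta/2+2/K\le\eta.$$
At the end, the entries sum to at most $n+\eta t$, and at most $(n+\eta t)/\xi$ of them are positive.

**Part (a).** Since $\mathbb P\{\tau_c\le a\}\le ra$, the expected number of insertions is at most $r(n+\eta t)$. Each costs $O(\log M)=O(r)$ comparisons, for a total of $O(r^2n+t)$.

At most $M(n+\eta t)/\xi$ pairs ever have positive overlap. A pair handled by rule 2 shares no list with probability
$$\prod_ce^{-r\min\{a_x(c),a_y(c)\}}\le e^{-r/2}=\xi/M.$$
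Rule 2 thus makes at most $n+\eta t$ comparisons in expectation. Rule 3 makes $t$ direct comparisons. This proves (a).

**Part (b).** Fix the partition. Call a part *spoiled* if, at the end, it contains an item that was in at least $K$ charged requests or whose coordinate is full. The number of spoiled parts is at most
$$\frac{2t}K+\frac{n+\eta t}{\xi M}\le\frac{n+3t}K.$$
Each pair is charged at most once, and a part contains at most $L^2/2$ pairs. Spoiled parts therefore contain at most $(n+3t)/32\le n+t/10$ charged requests.

Now let $A$ be an unspoiled part. For $x\in A$, define
$$\Phi(x)=\sum_{c\in A}a_x(c)^\gamma\in[1,L].$$
No request decreases $\Phi(x)$.

Consider a charged request $(x,y)$ inside $A$. It causes an update, and no coordinate in $A$ is full. Let $b_c$ be the larger entry at $c$, and let $\Phi^*=\max\{\Phi(x),\Phi(y)\}$, both taken before the update. Then $\sum_{c\in A}b_c^\gamma\ge\Phi^*\ge1$.

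Since $K^{2\gamma}=4$, the coordinates with $b_c<K^2\xi$ contribute at most $4L\xi^\gamma=1/2$ to this sum. The updated coordinates therefore contribute at least $\Phi^*/2$. At each of them,
$$(a')^\gamma-a^\gamma\ge\big(1-(1+\eta)^{-\gamma}\big)(a')^\gamma\ge\frac{\eta\gamma}4\cdot\frac{b_c^\gamma}4.$$
Thus $\Phi(x)+\Phi(y)$ increases by at least $\eta\gamma\Phi^*/32$. One of the two values must grow by a factor of at least $1+\eta\gamma/64$.

All values stay in $[1,L]$, so $A$ contains $O(|A|\log L/(\eta\gamma))=O(|A|\log^6L)$ charged requests. Summing over the parts proves (b). □

### A.8 Proof of Theorem 8

Let $L$ be the larger of $\lceil\log n\rceil$ and the constant required by Lemma 7. For each transcript, take the guesses of the pairs supplied by Lemma 6. Give each guess weight $1/(Ne^{7n})$.

Fix $\sigma$. Requests are always answered correctly, and charges do not depend on the coins. Hence the sequences of requests and probes are determined by $\sigma$, and Lemma 7 applies. Let $t$ be the number of charged requests.

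Take the layout that Lemma 6 provides for the true transcript and ranking. By Lemmas 4 and 2, at most $2t/10+\log N+12n$ charged requests join different cells. By Lemma 7(b), at most $t/10+O(n\log^6L)$ lie inside cells. Therefore
$$t\le\tfrac3{10}t+\log N+O(n\log^6L).$$
The probes cost at most $14t$ comparisons. The requests cost $O(t+n\log^4L)$ in expectation. Lemma 1 now gives the stated bound. □

### A.9 Proof of Theorem 9

**Lower bound.** Some fixing of the coins succeeds on at least $2n!/3$ rankings. For this fixing, $\log N\ge\log(2n!/3)\ge\frac12n\log n$. Put $v=n\log n/Q$ and $\theta=T/\log n\ge2$. Lemma 1 and the first inequality of (1) give
$$v/2\le\log m,\qquad v/2\le1+\log\theta+\log(1+v).$$
Hence $v=O(\log\min\{m,\theta\})$.

**Upper bound.** We use multi-pivot quicksort, as in [2]. Let $1\le p\le m/2$. Any set of at most $2p$ items can be sorted by repeatedly removing the winner, with one comparison and one round per item.

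For a subproblem with $s>2p$ items, choose $p$ uniformly random splitters. Divide the other items into batches of at most $p$, and sort each batch together with the splitters, in parallel. This distributes the items into the buckets between splitters, using at most $2s$ comparisons and $2p$ rounds. Then recurse on the buckets.

A uniformly random pair from a subproblem stays in one bucket with probability at most $2/(p+2)$. Indeed, if neither item is a splitter, the pair occupies two uniformly random positions among these $p+2$ items, and those positions must be adjacent.

After $h$ levels, the expected number of unresolved pairs is thus at most $\binom n2(2/(p+2))^h$. This is at most $1/3$ for some $h=O(\log n/\log(p+1))$. Stopping there uses at most $2nh$ comparisons and $2ph\le Cp\log n$ rounds, for an absolute constant $C\ge2$. Choosing $p=\lfloor\min\{m/2,\,T/(C\log n)\}\rfloor$ proves the bound. □

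### A.10 Proof of Theorem 10

We show that, for all $2\le m,m'\le n$,
$$D_{m'}=O\Big(n+\frac{D_m\log m}{\log m'}\Big).\tag{3}$$
Applying (3) from $2$ to $m$ and from $m$ to $2$ gives the theorem.

**Step 1: a target graph.** By Markov's inequality, some fixing of the coins of an optimal $m$-wise algorithm stops within $2D_m$ comparisons on at least half of the rankings. Some transcript is therefore shared by at least $n!\,e^{-H}$ rankings, where $H=\log2+2D_m\log m$. Let $G$ be its graph.

The answer for this transcript is correct for every ranking consistent with $G$. By label invariance, it suffices to find a bijection $\varphi:[n]\to[n]$ with $\varphi(x)\prec\varphi(y)$ for all arcs $x\to y$.

**Step 2: target intervals.** Let $d$ be as in Section A.5. Define $d'(x)=\min\{\sigma(y):x\to y\}-\sigma(x)$, with $\min\emptyset=n+1$. Apply (2) and Jensen's inequality to $G$ and to its reverse. They show that some ranking $\sigma_0$ consistent with $G$ satisfies
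$$\sum_x\log\frac n{\min\{d(x),d'(x)\}}=O(n+H).$$

Put $p=\lfloor m'/2\rfloor$, and subdivide $(0,n]$ recursively into $p+1$ equal half-open intervals. Let $I(x)$ be the largest of these intervals that contains $\sigma_0(x)$ and has length at most $\min\{d(x),d'(x)\}$. The depths of the intervals $I(x)$ sum to $O(n+H/\log m')$.

For an arc $x\to y$, neither $I(x)$ nor $I(y)$ contains both $\sigma_0(x)$ and $\sigma_0(y)$. Since the intervals are nested or disjoint, $I(x)$ lies entirely below $I(y)$.

**Step 3: splitting.** Any $s$ items can be split into $p+1$ ordered groups of prescribed sizes with $O(s)$ expected comparisons. If $s\le2p$, sort them. Otherwise, perform one distribution step from Section A.9. The bucket containing a given rank has expected size at most $2\sum_{j\ge1}(1-p/s)^j\le2s/p$. Each of the at most $p$ required cuts can be completed inside its bucket by pairwise selection, which takes linearly many comparisons [3].

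**Step 4: assignment.** Start with all items at $(0,n]$. An interval $I$ receives as many items as there are $x$ with $I(x)\subseteq I$. Assign arbitrary ones as $\varphi(x)$ for those $x$ with $I(x)=I$. Split the rest among the children of $I$ by Step 3, and recurse.

Whenever $I(x)$ lies below $I(y)$, this gives $\varphi(x)\prec\varphi(y)$. The expected cost is at most a constant times the sum of the depths, which proves (3). □
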